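# Limit laws for the perturbation bounds of the LU and QR factorizations of a Gaussian matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the constants in the perturbation bounds for the unpivoted LU and QR factorizations of an $n\times n$ matrix with independent standard normal entries, as $n\to\infty$. The optimal normwise constants for $L$, $U$ and $R$, divided by $n^3$, $n^{7/2}$ and $n^{1/2}$, converge in distribution. The first two limits are explicit Fréchet laws of index $1/2$, and the tail of the third is asymptotic to $x^{-2}$. The componentwise constants of Li and Wei for $L$ and $U$, divided by $n^{11/2}\log n$ and $n^6\log n$, converge to square roots of stable laws of index $1/4$. We also compare these constants with the diagonally scaled ones of Chang and Stehlé. The normwise gain is bounded in probability. The componentwise LU constants gain a factor of order at least $n/\log n$. The componentwise QR constant loses a factor of at least that order, provided that the matrix describing the perturbation has its mean entry bounded away from zero.

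## 1. INTRODUCTION

Let $A$ be a real $n\times n$ matrix, and let $A_k$ be its leading principal submatrix of order $k$. When every $A_k$ is nonsingular, there is exactly one way to write
$$A=LU \tag{1.1}$$
with $L$ unit lower triangular and $U$ upper triangular. When $A$ is nonsingular, there is exactly one way to write
$$A=QR \tag{1.2}$$
with $Q$ orthogonal and $R$ upper triangular with positive diagonal. No pivoting is used in this paper.

Perturbation bounds for these factors go back to Barrlund [1] and Stewart [2]. The sharper bounds found later are of two kinds. The matrix-vector equation approach of Chang, Paige and Stewart [3, 4, 5] works with the Jacobians $Y_L$, $Y_U$ and $G_R$ of the factors. Their norms are the exact normwise condition numbers. The refined matrix equation approach gives cheaper constants that involve an infimum over diagonal scalings. Bounds of the second kind were made rigorous by Chang, Stehlé and Villard [6, 7], and those of the first kind by Li and Wei [8]. Deterministic estimates for the ratios of the two kinds of LU constants appear in [9].

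Li and Wei tested their bounds on diagonally scaled Gaussian matrices, including unscaled ones. They conjectured that their componentwise bounds are usually the smaller ones [8, Remarks 3.4 and 4.6]. This raises a question that does not seem to have been considered: how large are these constants for a large Gaussian matrix, and how much does the matrix-vector approach then gain?

For matrix inversion, the corresponding answer is Edelman's limit law for $\kappa_2(A)/n$ [10]. For elimination without pivoting, probabilistic work has concerned the size of the factors. Tail bounds are due to Yeung and Chan [11] and to Sankar, Spielman and Teng [12]. The closest earlier result is that of Urschel [13], who proved that the growth factor divided by $n^{3/2}$ has an inverse exponential limit. The sensitivity of the factors requires more information. It is the norm of a sum of dependent Kronecker products, and its terms are products of large quantities caused by the same nearly singular $A_k$.

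In this paper we describe the nearly singular $A_k$ by a marked Poisson process, and we show that their contributions are asymptotically orthogonal. This gives, for $x>0$,
$$\mathbb P\big(\|Y_L\|_2\le n^3x\big)\to e^{-c_L/\sqrt x},\qquad \mathbb P\big(\|Y_U\|_2\le n^{7/2}x\big)\to e^{-c_U/\sqrt x},$$
with explicit constants $c_L\approx0.508$ and $c_U\approx0.411$. It also gives limit laws for the componentwise LU constants. The sensitivity of $R$ is governed instead by its last few rows, and has order $\sqrt n$. For large unscaled Gaussian matrices, and at the level of the leading constants, the conjecture of [8] turns out to be true for LU and false for QR.

Section 2 defines the constants and collects the probabilistic tools. Sections 3 and 4 treat the LU and QR factorizations, in each case first for normwise and then for componentwise perturbations. Section 5 contains concluding remarks.

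## 2. NOTATION AND PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $|X|$ for the entrywise absolute value. The coordinate vectors are $e_k$, the vector of ones is $\mathbf 1$, and $J_k=\operatorname{diag}(0_k,I_{n-k})$. Vectors and matrices of order $k$, such as $A_k^{-1}$, are padded with zeros when order $n$ is needed. The operators ut and slt take the upper triangular and the strictly lower triangular part, and up is ut with the diagonal halved. The letter $c$ denotes positive constants that do not depend on $n$.

As in [8], $Y_L$, $Y_U$ and $G_R$ are the matrices of the linear maps
$$E\mapsto L\operatorname{slt}(L^{-1}EU^{-1}),\qquad E\mapsto \operatorname{ut}(L^{-1}EU^{-1})U,\qquad X\mapsto \operatorname{up}(XR^{-1}+R^{-T}X^T)R. \tag{2.1}$$
These are the derivatives of $L$, $U$ and $R$ in the direction $E$, with $X=Q^TE$. Hence $\|Y_L\|$, $\|Y_U\|$ and $\|G_R\|$ are the optimal first-order constants in the Frobenius norm. Their counterparts in [6] are
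$$K_L=\inf_D\kappa_2(LD^{-1})\,\|U_{n-1}^{-1}\|,\qquad K_U=\inf_D\kappa_2(D^{-1}U)\,\|L^{-1}\|,\qquad K_R=\inf_D\sqrt{1+\zeta_D^2}\,\kappa_2(D^{-1}R).$$
Here $D=\operatorname{diag}(\delta_i)$ ranges over the positive diagonal matrices, and $\zeta_D=\max_{i<j}\delta_j/\delta_i$.

For perturbations with $|E|\le\varepsilon|L||U|$, the constants of [8, Theorem 3.2] are
$$a_L=\big\||Y_L|\operatorname{vec}(|L||U|)\big\|,\qquad a_U=\big\||Y_U|\operatorname{vec}(|L||U|)\big\|.$$
Our $A$ plays the role of the factorized matrix called $\widetilde A$ there. The constants of [6], in the form tested in [8, Example 3.1], are
$$b_L=\inf_D\|LD^{-1}\|\,\big\|D|L^{-1}||L|\big\|\,\big\||U_{n-1}||U_{n-1}^{-1}|\big\|_F,$$
$$b_U=\inf_D\|D^{-1}U\|\,\big\||U||U^{-1}|D\big\|\,\big\||L^{-1}||L|\big\|_F.$$
For perturbations with $|E|\le\varepsilon C|A|$, where $0\le c_{ij}\le1$, the constants of [8, Theorem 4.2] and of [6, 7] (see [8, (4.30)]) are
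$$a_R=\big\||G_R||R^T\otimes I_n|\big\|\,\big\||Q^T|C|Q|\big\|_F,$$
$$b_R=\inf_D\sqrt{1+\zeta_D^2}\,\|D^{-1}R\|\,\big\||R||R^{-1}|D\big\|\,\big\|C|Q|\big\|_F.$$
For sufficiently small perturbations, each rigorous bound equals the corresponding constant times $\|E\|_F$ or $\varepsilon$, up to a factor between $1$ and $\sqrt6+\sqrt3$.

From now on $A$ is *Gaussian*, that is, its entries are independent and standard normal. The symbols $O_P$ and $o_P$ have their usual meanings, and $\Rightarrow$ denotes convergence in distribution. For families of random variables, we write $X_\alpha\prec Y_\alpha$, or $X_\alpha=O_\prec(Y_\alpha)$, if for every $\epsilon>0$
$$\mathbb P\big(|X_\alpha|\le n^\epsilon Y_\alpha\text{ for all }\alpha\big)\to1.$$
For vectors and matrices, $O_\prec$ refers to the Frobenius norm.

Let $g\in\mathbb R^k$ be standard normal, let $(v,v')$ be a uniformly distributed orthonormal pair in $\mathbb R^k$, and let the matrix $M$ be independent of them. Standard concentration inequalities [14] give, simultaneously for polynomially many instances,
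$$\|g\|=\sqrt k+O_\prec(1),\quad \|Mg\|\prec\|M\|_F,\quad \|Mv\|\prec\frac{\|M\|_F}{\sqrt k},\quad |v|^T|v'|=\frac2\pi+O_\prec(k^{-1/2}). \tag{2.2}$$
Likewise, any $j$ prescribed entries of $v$ have norm $(\sqrt j+O_\prec(1))/\sqrt k$. If $M$ is fixed and $G$ is Gaussian with $p$ columns, then Chevet's inequality and concentration give
$$(\mathbb E\|MG\|^r)^{1/r}\le c_r\big(\|M\|_F+\sqrt p\,\|M\|\big),\qquad r\ge1. \tag{2.3}$$
In particular, $\|A\|\prec\sqrt n$.

Let $G$ be an $m\times(m-p)$ Gaussian matrix. The squared norm of each row of $G^\dagger$ is distributed as $1/\chi^2_{p+1}$. By [15, Lemma 3.3 and the proof of Lemma 4.1], or directly when $G$ has one column,
$$\mathbb P\big(\|G^\dagger\|>x\sqrt m\big)\le\frac{x^{-(p+1)}}{(p+1)!}. \tag{2.4}$$
When $p=0$, the same lemma shows that the two sides are asymptotically equal as $m,x\to\infty$.

We also use the following property of Wishart matrices [16, Theorem 3.2.11]. If $S\sim \mathcal W_k(n,I)$ and $M$ is a fixed $k\times m$ matrix of rank $m$, then
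$$(M^TS^{-1}M)^{-1}\sim \mathcal W_m\big(n-k+m,(M^TM)^{-1}\big). \tag{2.5}$$

Finally, let $X_1,\dots,X_k\ge0$ satisfy $\mathbb P(X_i>s)\le1/s$, with arbitrary dependence. Markov's inequality for $\sum_i\min(X_i,x)$ gives
$$\mathbb P\Big(\sum_iX_i>x\Big)\le\frac{k(1+\log x)}x,\qquad x\ge1. \tag{2.6}$$

## 3. LIMIT LAWS FOR THE LU FACTORIZATION

Put
$$z_k=U^{-1}e_k,\qquad \ell_k=L^{-T}e_k,\qquad W_k=LJ_kL^{-1},\qquad V_k=U^{-1}J_kU.$$
Since $A_k^{-1}=U^{-1}(I-J_k)L^{-1}$, we have
$$z_k=A_k^{-1}e_k,\quad W_k=J_k-J_kAA_k^{-1},\quad V_k=J_k-A_k^{-1}AJ_k,\quad \ell_{k+1}^T=e_{k+1}^TW_k. \tag{3.1}$$
In (2.1), column $k$ of the first image is $W_kEz_k$, and row $k+1$ of the second is $\ell_{k+1}^TEV_k$. Unless stated otherwise, $k$ runs from $1$ to $n-1$. Taking $E$ of rank one for the lower bounds, we obtain
$$\begin{aligned}
\max_k\|W_k\|^2\|z_k\|^2&\le\|Y_L\|^2\le\Big\|\sum_k\|W_k\|^2z_kz_k^T\Big\|,\\
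\max_k\|V_k\|^2\|\ell_{k+1}\|^2&\le\|Y_U\|^2\le1+\Big\|\sum_k\|V_k\|^2\ell_{k+1}\ell_{k+1}^T\Big\|.
\end{aligned}\tag{3.2}$$
We will show that the two sides agree asymptotically, and then find the law of the maxima.

*Rank-one approximation.* Split off the leading term of the singular value decomposition of $A_k^{-1}$:
$$A_k^{-1}=\rho_ky_kx_k^T+N_k,\qquad \rho_k=\|A_k^{-1}\|.$$
The common sign of the unit vectors $x_k,y_k$ is chosen at random. The vectors $g_k=J_kAy_k$ and $h_k=J_kA^Tx_k$ each have $n-k$ standard normal entries that are independent of $A_k$. Define
$$t_k=\frac kn,\qquad \tau_k=\frac{\rho_k}{n\sqrt k},\qquad \xi_k=\sqrt k\,|e_k^Tx_k|,\qquad \eta_k=|e_{k+1}^Tg_k|.$$
By orthogonal invariance, $x_k$ is uniform on the sphere, and $\tau_k,\xi_k,\eta_k$ are independent for each fixed $k$. From (2.4) and (2.6),
$$\mathbb P(\tau_k>x)\le\frac1{nx},\qquad \sum_k\tau_k\prec1. \tag{3.3}$$

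Let $G$ consist of the first $k-1$ columns of $A_k$. Interlacing gives $\|N_k\|_F^2\le\|G^\dagger\|_F^2$, which is a sum of $k-1$ variables distributed as $1/\chi_2^2$. So (2.6) yields $\|N_k\|_F\prec\sqrt{kn}$ and, after integration, $\mathbb E\|N_k\|_F\le c\sqrt{k\log n}$. The law of $N_k$ is invariant under orthogonal transformations on the right. Hence
$$\|N_ke_j\|\prec\sqrt n\quad(j\le k),\qquad \mathbb E\|N_ke_k\|\le c\sqrt{\log n}. \tag{3.4}$$
Substituting into (3.1) and using (2.2) gives
$$\begin{aligned}
z_k&=\rho_k(e_k^Tx_k)y_k+O_\prec(n^{1/2}),& W_k&=-\rho_kg_kx_k^T+O_\prec(n^{3/2}),\\
\ell_{k+1}&=-\rho_k(e_{k+1}^Tg_k)x_k+O_\prec(n),& V_k&=-\rho_ky_kh_k^T+O_\prec(n^{3/2}).
\end{aligned}\tag{3.5}$$
Thus, with additive errors $O_\prec(n^{-1/2})$,
$$\frac{\|z_k\|}n\approx\tau_k\xi_k,\qquad \frac{\|\ell_{k+1}\|}{n^{3/2}}\approx\sqrt{t_k}\,\tau_k\eta_k,\qquad \frac{\|W_k\|}{n^2}\approx\frac{\|V_k\|}{n^2}\approx\sqrt{t_k(1-t_k)}\,\tau_k. \tag{3.6}$$
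Also, (3.1) gives $\|W_k\|,\|V_k\|\le2\|A\|\rho_k\prec n^2\tau_k$.

*Separation of the nearly singular submatrices.* Let $\mathcal F_j$ be the $\sigma$-field generated by the first $j$ rows of $A$. For $p\le k$, let $H$ consist of the last $p$ columns of $I_k$. Let the columns of $\Omega\in\mathbb R^{k\times p}$ be an $\mathcal F_{k-p}$-measurable orthonormal basis of the null space of the first $k-p$ rows of $A_k$. Rows $k-p+1,\dots,k$ of $A\Omega$ form a Gaussian matrix $\Gamma$, and row $k+1$ is an independent Gaussian row $\gamma^T$. The pair $(\Gamma,\gamma)$ is independent of $\mathcal F_{k-p}$, and
$$A_k^{-1}H=\Omega\Gamma^{-1}. \tag{3.7}$$
The case $p=1$ is the argument of [12, Lemma 3.2]. It shows that $1/\|z_1\|,\dots,1/\|z_n\|$ are independent, each distributed as the modulus of a standard normal variable.

We have $\|z_k\|\ge n\tau_k\xi_k$ and $\mathbb P(\xi_k\le\delta)\le c\delta$. Let $j\ne k$, and distinguish whether or not $\min(\xi_j,\xi_k)\le\delta$. With $\delta=x^{-1/3}$, this gives
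$$\mathbb P(n\tau_j>x,\ n\tau_k>x)\le\frac{2c\delta}x+\frac1{(\delta x)^2}\le c'x^{-4/3}. \tag{3.8}$$
Let $\mathcal K=\{k:\tau_k>n^{-1/10}\}$. By (3.3), $|\mathcal K|\prec n^{1/10}$. By (3.8), the probability that two elements of $\mathcal K$ lie within distance $n^{1/10}$ is $O(n^{11/10}n^{-6/5})=o(1)$. Treating pairs inside $\mathcal K$ and all other pairs separately, we deduce from (3.3) that
$$\sum_{j\ne k}\frac{(\tau_j+1/n)(\tau_k+1/n)}{|j-k|}\prec n^{-1/10}. \tag{3.9}$$

*Asymptotic orthogonality.* Let $v_1,\dots,v_n$ be the normalized columns of any one of $U^{-1}$, $L$, $L^{-T}$ and $U^T$. We claim that
$$|v_j^Tv_k|\prec(k-j)^{-1/2},\qquad 1\le j<k\le n. \tag{3.10}$$

Choose $\hat z_j=\pm z_j/\|z_j\|$ to be $\mathcal F_{j-1}$-measurable. Given $\mathcal F_{j-1}$, the line through $z_k$ is uniform in the null space of the first $j-1$ rows of $A_k$. That space has dimension $k-j+1$, so (2.2) proves (3.10) for $U^{-1}$.

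For $L$, we have $v_k=\pm A\hat z_k/\|A\hat z_k\|$. The first $k-1$ entries of $A\hat z_k$ vanish, and the others are standard normal given $\mathcal F_{k-1}$. Write $\hat z_j=\alpha\hat z_k+z'$ with $z'\perp\hat z_k$. Then $J_{k-1}Az'$ is conditionally independent of $A\hat z_k$, so
$$|v_k^TA\hat z_j|\prec|\alpha|\sqrt{n-j}+1.$$
Divide by $\|A\hat z_j\|\sim\chi_{n-j+1}$. With probability tending to one, this exceeds $\frac12\sqrt{n-j}$ whenever $k-j\ge\log^2n$. For smaller $k-j$, (3.10) is trivial. The two remaining cases follow by passing to $A^T$.

Now let $w_k\ge0$ be any random weights with $w_k\prec\tau_k+1/n$, and let $s\in\{0,1\}$. The Gram matrix of the vectors $\sqrt{w_k}\,v_{k+s}$ has diagonal $(w_k)$. By (3.9) and (3.10), its off-diagonal part is $O_\prec(n^{-1/20})$. Therefore
$$\Big\|\sum_kw_kv_{k+s}v_{k+s}^T\Big\|=\max_kw_k+o_P(1). \tag{3.11}$$

*The Poisson limit.* Let $\nu$ be the law of the modulus of a standard normal variable. Let $\Pi$ be the Poisson process of points $(t,\tau,\xi,\eta)$ in $\mathcal S=(0,1)\times(0,\infty)^3$ with intensity
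$$\lambda=dt\otimes\tau^{-2}d\tau\otimes\nu\otimes\nu.$$
We show that the point process formed by $\omega_k=(t_k,\tau_k,\xi_k,\eta_k)$ converges to $\Pi$.

Take $p=\lfloor\sqrt n\rfloor$ in (3.7). For $k\ge p$, define $\hat x,\hat y$ from $\Gamma$ as $x_k,y_k$ were defined from $A_k$, and put
$$\hat\omega_k=(t_k,\hat\tau_k,\hat\xi_k,\hat\eta_k)=\Big(t_k,\ \frac{\|\Gamma^{-1}\|}{n\sqrt p},\ \sqrt p\,|e_p^T\hat x|,\ |\gamma^T\hat y|\Big).$$
Let $S$ be a finite union of boxes with compact closure in $\mathcal S$. The last three coordinates of $\hat\omega_k$ are independent, so the asymptotic form of (2.4) gives $\sum_k\mathbb P(\hat\omega_k\in S)\to\lambda(S)$.

Since $\|z_k\|=\|\Gamma^{-1}e_p\|\ge n\hat\tau_k\hat\xi_k$ and the $\|z_k\|$ are independent, any $r$ distinct indices satisfy
$$\mathbb P(\hat\omega_{k_1},\dots,\hat\omega_{k_r}\in S)\le(c/n)^r.$$
This probability factorizes when all gaps exceed $p$, because $\hat\omega_k$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_{k-p}$. Only $O(pn^{r-1})$ tuples have a gap of at most $p$. Hence the $r$th factorial moment of the number of points in $S$ tends to $\lambda(S)^r$, and this number is asymptotically Poisson. By Kallenberg's criterion [17, Proposition 3.22], convergence of the means and void probabilities on such sets $S$ implies $\{\hat\omega_k\}\Rightarrow\Pi$.

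To return to $\omega_k$, consider the triple
$$\Big(\frac{\|A_k^{-1}H\|}{n\sqrt p},\ \frac{\|z_k\|}n,\ \frac{\|e_{k+1}^TAA_k^{-1}H\|}{n\sqrt p}\Big).$$
We have $\|N_kH\|_F\prec\sqrt{pn}$ and $\|H^Tx_k\|=\sqrt{p/k}\,(1+O_\prec(p^{-1/2}))$. So the triple equals $(\tau_k,\tau_k\xi_k,\tau_k\eta_k)+O_\prec(n^{-1/4})$. By (3.7) and the same remainder estimates for $\Gamma^{-1}$, it also equals $(\hat\tau_k,\hat\tau_k\hat\xi_k,\hat\tau_k\hat\eta_k)+O_\prec(n^{-1/2})$. It follows that $\{\omega_k\}\Rightarrow\Pi$.

Let $f=\phi(t)\tau^\alpha\xi^\beta\eta^{\beta'}$, where $\phi\ge0$ is continuous on $[0,1]$, $\beta,\beta'\ge0$, and $\alpha\ge\max(1,\beta+\beta')$. Then, jointly for finitely many such $f$,
$$\max_kf(\omega_k)\Rightarrow\max_\Pi f,\qquad\text{and, if }\alpha\ge2,\quad \sum_kf(\omega_k)\Rightarrow\sum_\Pi f. \tag{3.12}$$
Indeed, $f(\omega_k)\le cT_k^\alpha$ with $T_k=\tau_k(1+\xi_k+\eta_k)$, and
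$$\mathbb P(T_k>x\mid\xi_k,\eta_k)\le\frac{1+\xi_k+\eta_k}{nx}.$$
For $\delta<1$, the points with $T_k\le\delta$ therefore contribute $O(\delta)$ to the maximum and, when $\alpha\ge2$, $O(\delta)$ in mean to the sum. The same inequality and (3.3) show that the mean number of points with $T_k>\delta$ outside a large compact subset of $\mathcal S$ is small, uniformly in $n$. The continuous mapping theorem now gives (3.12).

These preparations lead to the first main theorem.

**Theorem 3.1.** *Let $A$ be an $n\times n$ Gaussian matrix. As $n\to\infty$, jointly,*
$$\frac{\|Y_L\|}{n^3}\Rightarrow\max_\Pi\sqrt{t(1-t)}\,\tau^2\xi,\qquad \frac{\|Y_U\|}{n^{7/2}}\Rightarrow\max_\Pi t\sqrt{1-t}\,\tau^2\eta, \tag{3.13}$$
$$\frac{K_L}{n^3}\Rightarrow2\Xi\max_\Pi\tau\xi,\qquad \frac{K_U}{n^{7/2}}\Rightarrow2\Xi\max_\Pi\sqrt t\,\tau\eta, \tag{3.14}$$
*where $\Xi=\max_\Pi\sqrt{t(1-t)}\,\tau$. The limits in (3.13) have the distribution functions $e^{-c_L/\sqrt x}$ and $e^{-c_U/\sqrt x}$, $x>0$. In terms of Euler's beta and gamma functions,*
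$$c_L=\mu\,\mathrm B\big(\tfrac54,\tfrac54\big),\qquad c_U=\mu\,\mathrm B\big(\tfrac32,\tfrac54\big),\qquad \mu=\frac{2^{1/4}\Gamma(3/4)}{\sqrt\pi}.$$

*Proof.* Apply (3.11) to the right-hand sides of (3.2), divided by $n^6$ and $n^7$. Together with (3.6) and (3.12), this proves (3.13). The mean number of points of $\Pi$ with $\phi(t)\tau^2\xi>x$ is
$$x^{-1/2}\,\mathbb E\xi^{1/2}\int_0^1\sqrt{\phi(t)}\,dt,$$
and $\mathbb E\xi^{1/2}=\mu$. This gives the distribution functions.

For (3.14), first note that (3.11) gives
$$\|U_{n-1}^{-1}\|=\max_k\|z_k\|+o_P(n),\qquad \|L^{-1}\|=\max_k\|\ell_{k+1}\|+o_P(n^{3/2}). \tag{3.15}$$
For every $D$ we have $2W_k-I=(LD^{-1})(2J_k-I)(LD^{-1})^{-1}$, so $\kappa_2(LD^{-1})\ge2\|W_k\|-1$.

Conversely, choose $D$ so that column $k$ of $LD^{-1}$ and row $k$ of $DL^{-1}$ have equal norms, for $1\le k\le n$. The square of this common norm is
$$\|Le_k\|\,\|\ell_k\|=\|W_{k-1}-W_k\|\le\|W_{k-1}\|+\|W_k\|,$$
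where $W_0=I$ and $W_n=0$. Use (3.11) with $w_k=\|W_k\|/n^2$ and both values of $s$. It shows that $\|LD^{-1}\|^2$ and $\|DL^{-1}\|^2$ are at most $2\max_k\|W_k\|+o_P(n^2)$. Hence
$$\inf_D\kappa_2(LD^{-1})=2\max_k\|W_k\|+o_P(n^2).$$
The same argument applies to $D^{-1}U$ and $V_k$. Now (3.6) and (3.12) give (3.14). $\square$

**Remark 3.1.** The ratios $K_L/\|Y_L\|$ and $K_U/\|Y_U\|$ converge in distribution to finite variables that are at least $2$. A limit equals $2$ when one point of $\Pi$ attains both of the corresponding maxima in (3.14), which has positive probability. So the normwise improvement of [8] over [6] does not grow with $n$.

**Remark 3.2.** The ranges of validity differ much more. The bounds of [8] require $\|E\|_F<1/(4\|Y_L\|\|Y_U\|)$, a radius of order $n^{-13/2}$. Those of [6] require $\|E\|_F<1/(4\|L^{-1}\|\|U^{-1}\|)$, which has order $n^{-5/2}$ by (3.15). The distance $d=\min_{k\le n}\sigma_{\min}(A_k)$ to a matrix with a singular leading submatrix is larger still. By (3.12), $\mathbb P(n^{3/2}d>x)\to e^{-2x/3}$.

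We turn to componentwise perturbations. With $B=|L||U|$, the description of the maps (2.1) given above yields
$$a_L^2=\sum_{k=1}^{n-1}\big\||W_k|B|z_k|\big\|^2,\qquad a_U^2=\sum_{k=0}^{n-1}\big\||\ell_{k+1}|^TB|V_k|\big\|^2. \tag{3.16}$$
In view of (3.5), the new quantity to be found is $\Theta_k=|x_k|^TB|y_k|$ for $k\in\mathcal K$.

*Reduction of $\Theta_k$ to a sum over the $\tau_j$.* For $j<k$, let $x'$ and $l'$ consist of entries $j+1,\dots,k$ of $x_k$ and $A\hat z_j$. An orthogonal transformation of rows $j+1,\dots,k$ of $A$ preserves the law of $A$ and rotates $x'$ and $l'$ together. Split $l'$ into its components along $x'$ and orthogonal to $x'$. Then (2.2) gives
$$|x'|^T|l'|=\tfrac2\pi\|x'\|\|l'\|+O(|x'^Tl'|)+O_\prec(1),\qquad \|x'\|\|l'\|=\frac{k-j}{\sqrt k}+O_\prec(1).$$
For $k\in\mathcal K$ we have $|x_k^TA\hat z_j|\le1/\rho_k\le1$. Entry $j$ of $A\hat z_j$ is $O_\prec(1)$ and the earlier entries vanish, so $x'^Tl'\prec1$. Recall that $Le_j=Az_j$ and $U^Te_j=A^T\ell_j$. For $k\in\mathcal K$ and $j\le k$, we obtain
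$$\frac{|x_k|^T|L|e_j}{\|z_j\|}=\frac2\pi\frac{k-j}{\sqrt k}+O_\prec(1),\qquad \frac{e_j^T|U||y_k|}{\|\ell_j\|}=\frac2\pi\frac{k-j}{\sqrt k}+O_\prec(1). \tag{3.17}$$
The second formula is the first one applied to $A^T$.

Since $z_j\ell_j^T=A_j^{-1}-A_{j-1}^{-1}$, we have, with $\rho_0=0$,
$$0\le\rho_j+\rho_{j-1}-\|z_j\|\|\ell_j\|\le2\min(\rho_j,\rho_{j-1}). \tag{3.18}$$
By (3.8), the right-hand side has mean $O(\sqrt n)$. Multiply the two formulas in (3.17) and sum over $j$, using $\sum_j\rho_j\prec n^{3/2}$. Uniformly in $k\in\mathcal K$, this gives
$$\Theta_k=\frac8{\pi^2}\,n^{5/2}\sum_{j\le k}\frac{(t_k-t_j)^2}{t_k}\sqrt{t_j}\,\tau_j+O_P(n^{5/2}). \tag{3.19}$$

*A law of large numbers.* We show that, for each $t\in[0,1]$,
$$\sum_{t_j\le t}\tau_j=(t+o_P(1))\log n. \tag{3.20}$$
We use a random rotation of the leading rows, as in [13, Lemma 3.1]. Rotating the first $j$ rows of $A$ makes $x_j$ uniform. It changes neither $\tau_j$ nor any pair $(\tau_k,\xi_k)$ with $k>j$. So $\xi_j$ is independent of these variables.

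Let $m_j=\mathbb E\xi_j$, which tends to $\sqrt{2/\pi}$. For fixed $M$, the variables $\tau_j1_{\{\tau_j\le M\}}(\xi_j/m_j-1)$ are centered and uncorrelated. By (3.3), their variances sum to $O(M)$, and $\mathbb P(\max_j\tau_j>M)\le1/M$. Using also (3.4), we get
$$\sum_{t_j\le t}\tau_j=\sum_{t_j\le t}\frac{\tau_j\xi_j}{m_j}+O_P(1)=\sum_{t_j\le t}\frac{\|z_j\|}{nm_j}+O_P\big(\sqrt{\log n}\big).$$
The $\|z_j\|$ are independent, with tail asymptotic to $\sqrt{2/\pi}\,x^{-1}$. Truncating them at $Mn$ changes the last sum with probability at most $1/M$. The truncated sum has mean $(t+o(1))\log n$ and variance $O(M)$. This proves (3.20).

By (3.20), the measures that put mass $\tau_j/\log n$ at $t_j$ converge weakly, in probability, to Lebesgue measure on $[0,1]$. The functions $s\mapsto t^{-1}(t-s)_+^2\sqrt s$, $0<t\le1$, are uniformly bounded and equicontinuous, and their integrals are $\frac{16}{105}t^{5/2}$. Hence (3.19) becomes
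$$\max_{k\in\mathcal K}\Big|\frac{\Theta_k}{n^{5/2}\log n}-\theta\,t_k^{5/2}\Big|=o_P(1),\qquad \theta=\frac{128}{105\pi^2}. \tag{3.21}$$

We can now state the componentwise result.

**Theorem 3.2.** *Let $A$ be an $n\times n$ Gaussian matrix. As $n\to\infty$,*
$$\frac{a_L}{n^{11/2}\log n}\Rightarrow\theta\sqrt{Z_L},\qquad \frac{a_U}{n^{6}\log n}\Rightarrow\theta\sqrt{Z_U}, \tag{3.22}$$
*where $Z_L$ and $Z_U$ are positive stable variables of index $1/4$. For $s\ge0$,*
$$\mathbb Ee^{-sZ_L}=\exp\!\big(-\mu\,\Gamma(\tfrac34)\,\mathrm B(\tfrac52,\tfrac54)\,s^{1/4}\big),\qquad \mathbb Ee^{-sZ_U}=\exp\!\big(-\mu\,\Gamma(\tfrac34)\,\mathrm B(\tfrac{11}4,\tfrac54)\,s^{1/4}\big).$$
*Moreover,*
$$\frac{a_L}{b_L}=O_P\Big(\frac{\log n}n\Big),\qquad \frac{a_U}{b_U}=O_P\Big(\frac{\log n}n\Big). \tag{3.23}$$

*Proof.* By (3.18), $\|B\|\le\|A\|^2\sum_{j\le n}\|z_j\|\|\ell_j\|\prec n^{5/2}$. Taking absolute values does not increase the errors in (3.5). Therefore
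$$\begin{aligned}
\big\||W_k|B|z_k|\big\|&=n^3\sqrt{t_k(1-t_k)}\,\tau_k^2\xi_k\Theta_k+O_\prec(n^5),\\
\big\||\ell_{k+1}|^TB|V_k|\big\|&=n^{7/2}t_k\sqrt{1-t_k}\,\tau_k^2\eta_k\Theta_k+O_\prec(n^{11/2}).
\end{aligned}\tag{3.24}$$
We use these formulas only for $k\in\mathcal K$. Their errors are then negligible in (3.16), since $|\mathcal K|\prec n^{1/10}$.

For all $k$, (3.5) bounds the two left-hand sides by $O_\prec(n^{11/2}(\tau_k^2+1/n))$ and $O_\prec(n^6(\tau_k^2+1/n))$. Also,
$$\sum_{k\notin\mathcal K}(\tau_k^2+1/n)^2\prec n^{-3/10}.$$
So the indices outside $\mathcal K$ are negligible, and so is the term $k=0$, which is at most $\|B\|^2$. Now (3.21) and (3.12) give (3.22), with
$$Z_L=\sum_\Pi t^6(1-t)\tau^4\xi^2,\qquad Z_U=\sum_\Pi t^7(1-t)\tau^4\eta^2.$$
The Laplace transforms follow from the exponential formula for Poisson processes and from
$$\int_0^\infty(1-e^{-u\tau^4})\,\tau^{-2}\,d\tau=\Gamma(\tfrac34)\,u^{1/4}.$$

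It remains to prove (3.23). Consider the event that there are indices $j\in[n/8,n/4]$ and $k\in[n/2,3n/4]$ at which $\tau$, $\xi$ and $\eta$ all exceed $\delta$. Its limiting probability tends to $1$ as $\delta\to0$. The following estimates hold on this event, outside a set of vanishing probability, with constants $c$ that depend on $\delta$.

By separation, $k\pm1\notin\mathcal K$. Thus
$$\|Le_{k+1}\|\|\ell_{k+1}\|=\|W_k-W_{k+1}\|\ge cn^2,\qquad \|z_k\|\|U^Te_k\|=\|V_{k-1}-V_k\|\ge cn^2.$$
By (3.5), the directions of $\ell_{k+1}$ and $z_k$ are $\pm x_k$ and $\pm y_k$, up to $O_\prec(n^{-1/2})$. So (3.6) and (3.17) give
$$(|L^{-1}||L|)_{k+1,j}\ge cn^{3/2}\|\ell_{k+1}\|\ge c'n^3,\qquad (|U||U^{-1}|)_{j+1,k}\ge cn^2\|z_k\|\ge c'n^3.$$
Consequently, for every $D$,
$$\|LD^{-1}\|\,\big\|D|L^{-1}||L|\big\|\ge\|Le_{k+1}\|\,(|L^{-1}||L|)_{k+1,j}\ge cn^{7/2},$$
$$\|D^{-1}U\|\,\big\||U||U^{-1}|D\big\|\ge\|U^Te_k\|\,(|U||U^{-1}|)_{j+1,k}\ge cn^4.$$
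Hence $b_L\ge cn^{13/2}$ and $b_U\ge cn^7$. Together with (3.22), this proves (3.23). $\square$

**Remark 3.3.** For Gaussian matrices, (3.23) confirms the conjecture of [8, Remark 3.4] for the leading constants. The orders in (3.22) cannot be lowered by any other first-order bound. To see this, take $k$ as in the last part of the proof and let
$$E=\operatorname{diag}(\operatorname{sign}x_k)\,B\,\operatorname{diag}(\operatorname{sign}y_k).$$
Then $|E|\le B$ and $x_k^TEy_k=\Theta_k$. So $\|W_kEz_k\|$ and $\|\ell_{k+1}^TEV_k\|$ also have the expansions (3.24).

## 4. LIMIT LAWS FOR THE QR FACTORIZATION

For a Gaussian matrix, $Q$ is Haar distributed and the entries of $R$ are independent. Here $r_{ii}\sim\chi_{n-i+1}$, and $r_{ij}$ is standard normal for $i<j$ [16]. Let $R_k$ be the leading block of order $k$, and put
$$f_i=R^{-1}e_i,\qquad S_k=J_kR,\qquad P_k=R^{-1}J_kR=J_k-R_k^{-1}RJ_k.$$
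We set $S_k=R$ for $k\le0$. Since $\operatorname{up}(M+M^T)=\operatorname{ut}(M)+\operatorname{slt}(M)^T$, row $i$ of the third image in (2.1) is
$$e_i^TXP_{i-1}+f_i^TX^TS_i. \tag{4.1}$$
Let $\mathcal G_m$ be the map that keeps the last $m$ of these rows, and let $\mathcal G_m'$ keep the others. In the operator norm induced by $\|\cdot\|_F$,
$$\|\mathcal G_m\|\le\|G_R\|\le\|\mathcal G_m\|+\|\mathcal G_m'\|. \tag{4.2}$$

*The first $n-m$ rows.* Write $[Z]_r=(\mathbb E|Z|^r)^{1/r}$. The matrix $R_{n-p}$ has the singular values of an $n\times(n-p)$ Gaussian matrix. It is independent of the Gaussian block to its right in $R$. The nonzero block of $S_{n-p}$ is distributed as the triangular factor of a $p\times p$ Gaussian matrix.

Fix $1\le r<3$ and let $2\le p<n$. From (2.4), the law of the rows of $G^\dagger$, and (2.3), in this order, we obtain
$$\big[\|R_{n-p}^{-1}\|\big]_r\le\frac{c\sqrt n}p,\qquad \big[\|R_{n-p}^{-1}\|_F\big]_r\le c\sqrt{\frac np},\qquad \big[\|P_{n-p}\|\big]_r\le c\sqrt{\frac np}. \tag{4.3}$$
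The last bound is trivial for $p=n$. By (2.3), we also have $[\|S_{n-p}\|]_r\le c_r\sqrt p$ for all $p,r\ge1$.

The first term of (4.1) involves only row $i$ of $X$. For the second term, group the rows according to $q\le n-i<2q$, where $q=m,2m,4m,\dots$ and $q<n$. This gives
$$\|\mathcal G_m'\|\le\max_{m<p\le n}\|P_{n-p}\|+\sum_q\|S_{n-2q}\|\,\|R_{n-q}^{-1}\|.$$
Let $m\ge2$. The moment of order $5/2$ of the maximum is at most $cn^{5/4}\sum_{p>m}p^{-5/4}$. By Hölder's inequality, each term of the sum has $[\,\cdot\,]_{5/2}\le c\sqrt{n/q}$. Hence
$$\big[\|\mathcal G_m'\|\big]_{5/2}\le c\,m^{-1/10}\sqrt n,\qquad m\ge2, \tag{4.4}$$
with $c$ independent of $m$ and $n$.

*The last $m$ rows.* Partition $R=\begin{bmatrix}R_{n-m}&R_{12}\\0&T\end{bmatrix}$ and put $N=R_{n-m}^{-1}R_{12}$. The last $m$ columns of $R^{-1}$ form a matrix $F$ with
$$F^TF=T^{-T}(I+N^TN)T^{-1}.$$
If $X_2$ consists of the last $m$ rows of $X$, the nonzero block of $\mathcal G_m(X)$ is $\operatorname{up}(X_2F+F^TX_2^T)T$. The polar decomposition of $F$ gives
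$$\|\mathcal G_m\|=\Phi\big((F^TF)^{1/2},T\big),\qquad \Phi(H,T)=\max_{\|Z\|_F\le1}\big\|\operatorname{up}(ZH+HZ^T)T\big\|_F,$$
where $Z$ is $m\times m$.

The matrix $N$ is independent of $T$. Since $R_{12}$ is orthogonally invariant, $N^TN$ has the law of $R_{12}^T(R_{n-m}^TR_{n-m})^{-1}R_{12}$. For fixed $m$ we have $R_{12}^TR_{12}/n\to I_m$ in probability. So (2.5) shows that $N^TN/n\Rightarrow\Sigma^{-1}$, where $\Sigma\sim\mathcal W_m(2m,I)$. The function $\Phi$ is continuous, and it is homogeneous in $H$. Therefore
$$\frac{\|\mathcal G_m\|}{\sqrt n}\Rightarrow\Lambda_m:=\Phi\big((T\Sigma T^T)^{-1/2},T\big), \tag{4.5}$$
where $T$ is the triangular factor of an $m\times m$ Gaussian matrix, independent of $\Sigma$.

Combining the two parts gives the main theorem for the factor $R$.

**Theorem 4.1.** *As $m\to\infty$, the variables $\Lambda_m$ in (4.5) converge in distribution to a variable $\Lambda$ with $0<\Lambda<\infty$ almost surely. If $A$ is an $n\times n$ Gaussian matrix, then*
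$$\frac{\|G_R\|}{\sqrt n}\Rightarrow\Lambda\quad(n\to\infty),\qquad\text{and}\qquad \lim_{x\to\infty}x^2\,\mathbb P(\Lambda>x)=1. \tag{4.6}$$
*Moreover, $K_R=O_P(\sqrt n)$.*

*Proof.* The norm $\|\mathcal G_m\|$ increases with $m$, so the $\Lambda_m$ increase stochastically. They are tight by (4.2) and (4.4) with $m=2$. Hence they have a finite limit $\Lambda$, which is positive because $\Lambda_1\sim1/\chi_2$. The bound (4.4) is uniform in $n$, so the limits in $m$ and $n$ may be interchanged. This proves the convergence in (4.6).

For the tail, take $m=2$ and put $u=e_n^TXf_{n-1}$. By (4.1), rows $n-1$ and $n$ of the image are
$$e_{n-1}^TXP_{n-2}+r_{nn}u\,e_n^T\qquad\text{and}\qquad \big(e_n^TXP_{n-2}e_n-r_{n-1,n}u\big)e_n^T.$$
Thus $\|G_R\|$ differs from
$$M_n=\|f_{n-1}\|\sqrt{r_{n-1,n}^2+r_{nn}^2}$$
by at most $\|P_{n-2}\|+\|\mathcal G_2'\|$. By (4.3) and (4.4), this difference exceeds $\epsilon x\sqrt n$ with probability at most $c(\epsilon x)^{-5/2}$.

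We have $\|f_{n-1}\|^2=(1+(N^TN)_{11})/r_{n-1,n-1}^2$ and $(\Sigma^{-1})_{11}\sim1/\chi_3^2$. So $M_n/\sqrt n\Rightarrow\chi_2'/(\chi_2\chi_3)$, where the three chi variables are independent. As $x\to\infty$,
$$x^2\,\mathbb P\Big(\frac{\chi_2'}{\chi_2\chi_3}>x\Big)=\mathbb E\,\frac{x^2}{1+x^2\chi_3^2}\to\mathbb E\,\frac1{\chi_3^2}=1.$$
Letting $n\to\infty$, then $x\to\infty$, and then $\epsilon\to0$ proves the tail formula.

Finally, take $\delta_i=(n-i+1)^\alpha$ with $\alpha>0$, so that $\zeta_D\le1$. Group the indices according to $q\le n-i+1<2q$, where $q=1,2,4,\dots$ and $q\le n$. Then
$$\|D^{-1}R\|^2\le\sum_qq^{-2\alpha}\|S_{n-2q}\|^2,\qquad \|R^{-1}D\|^2\le\sum_q(2q)^{2\alpha}\|R_{n-q+1}^{-1}\|^2. \tag{4.7}$$
The first sum has mean at most $c\sum_qq^{1-2\alpha}$. In the second, the terms $q=1,2$ are $O_P(n)$ by (2.4), and the others have total mean at most $cn\sum_qq^{2\alpha-2}$ by (4.3). Both series converge for $\alpha=3/4$. Hence $K_R=O_P(\sqrt n)$. $\square$

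**Remark 4.1.** The condition number $\kappa_2(A)$ has order $n$, and its limit law has infinite mean [10]. The classical constant $\sqrt2\,\kappa_2(A)$ therefore overestimates the sensitivity of $R$ by a factor of order $\sqrt n$. On the other hand, $K_R\ge\|G_R\|$ by [4], and $K_R/\|G_R\|=O_P(1)$ by Theorem 4.1. As for the LU factors, diagonal scaling already gives the correct normwise order.

We now consider componentwise perturbations, starting with an upper bound for $b_R$. Take $\alpha=1/2$ in the scaling above. Then (4.7) gives $\|D^{-1}R\|=O_P(\sqrt{\log n})$. Also,
$$\|R^{-1}D\|_F^2=\sum_{k=1}^n\|R_k^{-1}\|_F^2=O_P(n\log n).$$
Here we used (4.3) for $k\le n-2$, and bounded each of the last two terms by $\|R_{n-2}^{-1}\|_F^2+2\|R^{-1}\|^2$. Since $\|R\|_F=O_P(n)$ and $\|C|Q|\|_F\le n^{3/2}$,
$$b_R\le\sqrt2\,\|D^{-1}R\|\,\|R\|_F\,\|R^{-1}D\|_F\,n^{3/2}=O_P(n^3\log n). \tag{4.8}$$

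Next we bound $a_R$ from below. By (4.1), for $p>i$ the coefficient of $x_{pq}$ in entry $(i,j)$ of the image is $(f_i)_qr_{pj}$. Apply $|G_R||R^T\otimes I_n|$ to the unit vector $\operatorname{vec}(\mathbf 1\mathbf 1^T)/n$. Entry $(i,j)$ of the result is at least
$$\frac1n\big(\mathbf 1^T|R||f_i|\big)\sum_{i<p\le j}|r_{pj}|. \tag{4.9}$$

Let $n/4\le i\le n/2$ and $j\ge3n/4$. The first $i-1$ entries of $-r_{ii}f_i$ form the vector $\beta$ of least squares coefficients of column $i$ of $A$ on the preceding columns. Its law is rotation invariant, and $\|\beta\|^2\sim\chi^2_{i-1}/\chi^2_{n-i+2}$ by (2.5). By concentration, with probability tending to one, all such $i$ and $j$ satisfy
$$\sum_{n/8\le q<i}|\beta_q|\ge c\sqrt n,\qquad r_{ii}\le2\sqrt n,\qquad \min_{q\ge n/8}\mathbf 1^T|R|e_q\ge cn,\qquad \sum_{i<p\le j}|r_{pj}|\ge cn.$$
The first three inequalities give $\mathbf 1^T|R||f_i|\ge cn$. So at least $cn^2$ of the quantities (4.9) exceed $cn$, and
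$$\big\||G_R||R^T\otimes I_n|\big\|\ge cn^2 \tag{4.10}$$
with probability tending to one. This leads to the last theorem.

**Theorem 4.2.** *Let $A$ be an $n\times n$ Gaussian matrix. Suppose that $0\le c_{ij}\le1$ and $\mathbf 1^TC\mathbf 1\ge c_0n^2$ for a fixed $c_0>0$. Then there is $c>0$, depending only on $c_0$, such that as $n\to\infty$*
$$\mathbb P(a_R\ge cn^4)\to1,\qquad \frac{b_R}{a_R}=O_P\Big(\frac{\log n}n\Big). \tag{4.11}$$

*Proof.* The rows of $Q$ are uniform on the unit sphere. So $|Q|\mathbf 1\ge\frac12\sqrt n\,\mathbf 1$ with probability tending to one. On this event,
$$\big\||Q^T|C|Q|\big\|_F\ge\frac1n(|Q|\mathbf 1)^TC(|Q|\mathbf 1)\ge\frac{c_0}4n^2.$$
Combine this with (4.10) and (4.8). $\square$

**Remark 4.2.** The hypothesis holds for $C=\mathbf 1\mathbf 1^T$. With probability tending to one, it also holds for the uniformly distributed random $C$ used in [8]. Each bound in [8, Theorem 4.2] is at least $a_R\varepsilon$, while the bound of [6, 7] is $(\sqrt6+\sqrt3)b_R\varepsilon$. The advantage observed at $n=20$ in the unscaled case of [8, Table 3] is therefore reversed for large $n$. The first-order bound $a_R\varepsilon$ of [5], which is called optimal in [8, Remark 4.5], then exceeds the true first-order sensitivity by a factor of order at least $n/\log n$.

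## 5. CONCLUDING REMARKS

Table 1 summarizes the results for an $n\times n$ Gaussian matrix. All orders are in probability, and the last row assumes the hypothesis on $C$ in Theorem 4.2.

**Table 1.** Size of the constants of [8] and comparison with [6, 7]

| Perturbation | Factor | Order of the constant in [8] | Comparison with [6, 7] |
|---|---|---|---|
| normwise | $L$ | $n^3$ | smaller by a bounded factor |
| normwise | $U$ | $n^{7/2}$ | smaller by a bounded factor |
| normwise | $R$ | $n^{1/2}$ | smaller by at most a bounded factor |
| componentwise | $L$ | $n^{11/2}\log n$ | smaller by at least $n/\log n$ |
| componentwise | $U$ | $n^6\log n$ | smaller by at least $n/\log n$ |
| componentwise | $R$ | at least $n^4$ | larger by at least $n/\log n$ |

The statements are asymptotic. We have not obtained rates of convergence, nor the dimension at which the reversal in Remark 4.2 sets in. The proofs rely on orthogonal invariance, so they do not cover other entry distributions, pivoted factorizations, or the graded test matrices of [8] with nontrivial row or column scalings.

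## REFERENCES

1. Barrlund A. Perturbation bounds for the $LDL^H$ and LU decompositions. *BIT* 1991; 31:358–363.
2. Stewart GW. Perturbation bounds for the QR factorization of a matrix. *SIAM J. Numer. Anal.* 1977; 14:509–518.
3. Chang XW, Paige CC. On the sensitivity of the LU factorization. *BIT* 1998; 38:486–501.
4. Chang XW, Paige CC, Stewart GW. Perturbation analyses for the QR factorization. *SIAM J. Matrix Anal. Appl.* 1997; 18:775–791.
5. Chang XW, Paige CC. Componentwise perturbation analyses for the QR factorization. *Numer. Math.* 2001; 88:319–345.
6. Chang XW, Stehlé D. Rigorous perturbation bounds of some matrix factorizations. *SIAM J. Matrix Anal. Appl.* 2010; 31:2841–2859.
7. Chang XW, Stehlé D, Villard G. Perturbation analysis of the QR factor R in the context of LLL lattice basis reduction. *Math. Comp.* 2012; 81:1487–1511.
8. Li H, Wei Y. New rigorous perturbation bounds for the LU and QR factorizations. arXiv:1405.0179, 2014.
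9. Wu CY, Huang TZ. Perturbation theory for the LU and QR factorizations. *ANZIAM J.* 2008; 49. doi:10.1017/S1446181108000138.
10. Edelman A. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.* 1988; 9:543–560.
11. Yeung MC, Chan TF. Probabilistic analysis of Gaussian elimination without pivoting. *SIAM J. Matrix Anal. Appl.* 1997; 18:499–517.
12. Sankar A, Spielman DA, Teng SH. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.* 2006; 28:446–476.
13. Urschel J. On the growth factor of random matrices. arXiv:2610.06785, 2026.
14. Vershynin R. *High-Dimensional Probability*. Cambridge University Press, 2018.
15. Chen Z, Dongarra JJ. Condition numbers of Gaussian random matrices. *SIAM J. Matrix Anal. Appl.* 2005; 27:603–620.
16. Muirhead RJ. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
17. Resnick SI. *Extreme Values, Regular Variation, and Point Processes*. Springer, 1987.
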